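# Noise Limits in the Blind Identification of Multiple Graph Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how robust to noise the blind identification of $M$ graph filters with a common input can be, when the filters, the input and the estimator are all chosen favorably. We consider normal shift operators of norm at most one. Our estimates hold up to factors polynomial in $M$, in the number $K$ of graph frequencies, and in their inverse minimum spacing. For filters of order $L$, noiseless recovery is known to require $D=\lceil (ML-1)/(M-1)\rceil$ frequencies. When $K\ge D$, we prove that the smallest possible noise amplification for the filter coefficients is $\sigma_D^{-(1-1/M)}$, where $\sigma_k$ is the least singular value of the $K\times k$ Vandermonde matrix of the frequencies. With a known input it is $\sigma_L^{-1}$. The lower bound covers all filters and inputs, and extends to unequal orders and to the Cramér–Rao bound. For equal orders it is attained by notch filters, which are real on undirected graphs and complex in general. For the frequency responses, we determine the amplification within a factor of two in the exponent. Finally, for regularly distributed spectra on intervals or circular arcs, with $M$ fixed and $L$ proportional to $K$, we find the exact value of $L/K$ above which blindness has an exponential cost.

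## I. Introduction

Linear diffusion processes on a network are commonly modeled as graph filters, that is, as polynomials in a shift operator that encodes the graph. The signal that started a diffusion is often unavailable, so the filter has to be identified from outputs alone. For one filter this requires a prior on the input, such as sparsity [1], [2]. For several filters with a common input, no prior is needed.

The latter setting was introduced by Zhu, Iglesias, Marques and Segarra [3], who carried the cross-relation method of [4] over to graphs. They measure the richness of the input by the number of distinct frequencies it contains. For $M$ filters of order $L$ without a common root, they show that $2L-1$ frequencies suffice and that $(ML-1)/(M-1)$ are necessary. Their guarantee under noise [3, Thm. 5] has a constant that depends on the data. This leaves open how small such a constant can be, and whether a better algorithm or a more favorable process would make it moderate.

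Earlier work does not settle this question. Analogous counts govern generic uniqueness in blind calibration [5] and simultaneous rational reconstruction [6], but those results concern exact data. For time signals, the Cramér–Rao bound of a given channel is known in matrix form [7]. Lee, Krahmer and Romberg [8] observe numerically that the cross-relation matrix tends to have a tiny spectral gap, and prove that a random subspace prior widens it.

With a known input, the problem reduces to the conditioning of a Vandermonde matrix. This has been studied through Lagrange interpolation and potential theory from [9] to [10], and we use the same tools. Vector-valued analogues arise for block Krylov matrices [11], [12], where the bounds concern Gaussian blocks and contain an eigenvalue gap raised to a power proportional to the degree. We know of no earlier result that finds the exponential order of the best noise amplification in the blind problem.

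*Contributions and paper organization:* Section II defines the noise amplification. Section III bounds it from below for the coefficients of all filters (Theorem 1), and constructs filters of equal orders that attain the bound (Theorem 2). Section IV treats the frequency responses (Theorem 3) and proves a sharp threshold for large, regularly distributed spectra (Theorem 4). Informally, the count in [3] must hold in every spectral band, and not only in total. This is a blind counterpart of the density conditions for sampling and discrete polynomial approximation in [13]–[15]. Section V gives examples, and Section VI concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $(\cdot)^*$ the conjugate transpose, and $\mathbb D$ the closed unit disc. With $K$ and $\eta$ as defined below, $a\lesssim b$ means $a\le (MK/\eta)^{c}\,b$ for an absolute constant $c$. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

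## II. Preliminaries and Problem Formulation

### A. Graph Filters with a Common Input

Let $\mathbf S$ be a normal shift operator with $\|\mathbf S\|\le1$. Signals and coefficients lie in $\mathbb F=\mathbb C$. If $\mathbf S$ is real and symmetric, we may instead take $\mathbb F=\mathbb R$.

Let $\Lambda=\{\lambda_1,\dots,\lambda_K\}$ be a set of $K\ge2$ distinct eigenvalues, with minimum spacing $\eta$. It is the whole spectrum unless the inputs are bandlimited. An input is $\mathbf x=\sum_i\mathbf x_i$, with $\mathbf x_i$ in the eigenspace of $\lambda_i$.

Fix $M\ge2$ and orders $L_1,\dots,L_M\ge1$. A *bank* is a vector polynomial $\mathbf p=[p_1,\dots,p_M]^\top$ with $\deg p_m<L_m$. Banks form a space $\mathcal P$ of dimension $n=\sum_mL_m$. The outputs $p_m(\mathbf S)\mathbf x$ are the columns of

$$\mathbf Y(\mathbf p,\mathbf x)=\sum_{i=1}^K\mathbf x_i\,\mathbf p(\lambda_i)^\top. \tag{1}$$

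Set

$$D=\left\lceil\frac{n-1}{M-1}\right\rceil,\qquad \theta=1-\frac1M. \tag{2}$$

We assume throughout that $K\ge D$ and $K\ge\max_mL_m$, since otherwise no bank is identifiable [3, Thms. 2 and 3]. By *equal orders* we mean $L_m=L\ge2$ for all $m$. In that case $D>L$.

We use two norms on scalar or vector polynomials. The norm $\|\mathbf p\|_{\rm c}$ is the Euclidean norm of the coefficients. The norm $\|\mathbf p\|_{\rm f}=(\sum_i\|\mathbf p(\lambda_i)\|^2)^{1/2}$ is that of the frequency responses.

### B. Identification with a Known Input

Let $\mathbf\Psi_k=[\lambda_i^{j-1}]$ be the $K\times k$ Vandermonde matrix, and let $\sigma_k$ be its least singular value. If the input is known and $\|\mathbf x_i\|=K^{-1/2}$ for all $i$, then $\|\mathbf Y(\mathbf p,\mathbf x)\|_F=K^{-1/2}\|\mathbf p\|_{\rm f}$. For equal orders, noise is therefore amplified by $\sqrt K/\sigma_L$ in the coefficients and by only $\sqrt K$ in the responses.

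For $1\le k<K$ we also define

$$\Phi_k=\max_i\ \max_{q\ne0,\ \deg q<k}\ \frac{\|q\|_{\rm f}}{\big(\sum_{j\ne i}|q(\lambda_j)|^2\big)^{1/2}}. \tag{3}$$

This measures how well a filter of order $k$ can isolate one frequency. It is easy to compute, because $1-\Phi_k^{-2}$ is the largest diagonal entry of the projector $\mathbf\Psi_k\mathbf\Psi_k^\dagger$.

### C. Problem Formulation

Let $\mathbf p\neq\mathbf 0$, $\|\mathbf x\|=1$ and $\bullet\in\{{\rm c},{\rm f}\}$. The *noise amplification* $\kappa_\bullet(\mathbf p,\mathbf x)$ is the least constant such that, for all banks $\hat{\mathbf p}$ and inputs $\hat{\mathbf x}$,

$$\min_{\gamma\in\mathbb F}\|\gamma\hat{\mathbf p}-\mathbf p\|_\bullet\le\kappa_\bullet\,\|\mathbf Y(\hat{\mathbf p},\hat{\mathbf x})-\mathbf Y(\mathbf p,\mathbf x)\|_F. \tag{4}$$

It is infinite if no constant works. The definition involves no algorithm. Under noise of norm at most $\epsilon$, every pair that fits the data within $\epsilon$ has error at most $2\kappa_\bullet\epsilon$. Conversely, noise equal to the difference in (4) makes the two systems indistinguishable.

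**Problem 1** (Best-Case Noise Amplification). *Given $\Lambda$ and the orders, determine $\kappa^\star_\bullet=\inf_{\mathbf p,\mathbf x}\kappa_\bullet(\mathbf p,\mathbf x)$.*

If $\mathbf p(\lambda_i)=\mathbf 0$ for some $i$, then $\kappa_\bullet=\infty$, because the bank $\mathbf p(z)(z-2)/(z-\lambda_i)$ gives the same outputs with a suitable input. Otherwise, let $\mathbf\Pi_i$ be the orthogonal projector onto $\mathbf p(\lambda_i)^\perp$. Let $\kappa^0_\bullet(\mathbf p,\mathbf x)$ be the least constant such that

$$\min_\gamma\|\mathbf u-\gamma\mathbf p\|_\bullet^2\le(\kappa_\bullet^0)^2\sum_i\|\mathbf x_i\|^2\,\|\mathbf\Pi_i\mathbf u(\lambda_i)\|^2\quad\text{for all }\mathbf u\in\mathcal P. \tag{5}$$

If $\mathbb F=\mathbb R$, then (5) extends to complex $\mathbf u$ and $\gamma$ by separating real and imaginary parts. The sum in (5) is at most $\rho(\mathbf u)^2$, where $\rho(\mathbf u)=\max_i\|\mathbf\Pi_i\mathbf u(\lambda_i)\|$.

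**Proposition 1.** *If $\mathbf p$ has no zero on $\Lambda$, then $\kappa^0_\bullet\le\kappa_\bullet$.*

*Proof:* Write $\mathbf u(\lambda_i)=g_i\mathbf p(\lambda_i)+\mathbf\Pi_i\mathbf u(\lambda_i)$. Take $\hat{\mathbf p}=\mathbf p+t\mathbf u$ and $\hat{\mathbf x}_i=(1-tg_i)\mathbf x_i$. The outputs change by $t\sum_i\mathbf x_i(\mathbf\Pi_i\mathbf u(\lambda_i))^\top+O(t^2)$. The left side of (4) is $t\min_\gamma\|\mathbf u-\gamma\mathbf p\|_\bullet+O(t^2)$. Let $t\downarrow0$. ∎

Under white Gaussian noise of unit variance, the sum in (5) is the Fisher information form of the bank after the input is eliminated. Thus $(\kappa^0_{\rm c})^2$ is the largest eigenvalue of the Cramér–Rao bound for coefficient errors orthogonal to $\mathbf p$.

## III. Recovery of the Filter Coefficients

### A. Polynomials Bounded on the Spectrum

Put $r=\eta/(2K)$. For a multiset $Z$ of elements of $\Lambda$, define

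$$W_Z(z)=\prod_{a\in Z}\max\{|z-a|,r\},\qquad G_Z(z)=\frac{W_Z(z)}{\min_{a\in Z}W_Z(a)}. \tag{6}$$

On $\mathbb D$, every factor of $W_Z$ lies in $[r,2]$. For a scalar or vector polynomial, let $|q|_z=\max_{|z'-z|\le r}\|q(z')\|$. For $1\le k\le K$, define the growth function

$$R_k(z)=\max\Big\{|q|_z:\ q\in\mathbb C[z],\ \deg q<k,\ \max_\Lambda|q|\le1\Big\}. \tag{7}$$

It is at least one and is nondecreasing in $k$.

Three elementary facts will be used. First, if $Z$ is a set, then

$$W_Z(z')\le6\,W_Z(z)\quad\text{for }|z'-z|\le r. \tag{8}$$

Indeed, at most one $a\in Z$ has $|z-a|<\eta/2$. Its factor at most doubles, and each other factor is multiplied by at most $1+1/K$. Second, Jensen's formula gives

$$|f|_z\ge\prod_b\max\{|z-t_b|,r\}\quad\text{for }f(z)=\prod_b(z-t_b). \tag{9}$$

Third, let $Z$ be a set of size $k$. For $a\in Z$ we have $\prod_{b\in Z\setminus\{a\}}|a-b|=W_Z(a)/r$. Lagrange interpolation therefore gives

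$$|q(z)|\le k\,G_Z(z)\max_Z|q|\quad\text{for }\deg q<k. \tag{10}$$

Let $\Delta(Z)$ be the product of the pairwise distances in a set $Z$. A *Fekete set* is a subset of $\Lambda$ that maximizes $\Delta$ among subsets of its size.

**Lemma 1.** *Let $A,Z\subseteq\Lambda$ have size $k$, with $A$ a Fekete set. Then:*

*i) $\frac r2G_A\le R_k\le6k\,G_Z$ on $\mathbb D$, and $G_A\le2/r$ on $\Lambda\setminus A$;*

*ii) $\max_{\mathbb D}R_k\asymp1/\sigma_k$;*

*iii) $\max_\Lambda R_k\asymp\Phi_{k-1}$ if $k\ge2$.*

*Proof:* See Appendix A. ∎

The next lemma takes approximate roots of a polynomial while keeping its zeros in the spectrum. Both the lower bound and the construction rely on it.

**Lemma 2.** *Let $Z$ be a multiset of $Tk$ elements of $\Lambda$, with multiplicities at most $T$. Then $Z$ can be split into sets $C_1,\dots,C_T$ of size $k$ such that $W_{C_m}\asymp W_Z^{1/T}$ on $\mathbb C$ for every $m$.*

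*Proof:* See Appendix B. ∎

### B. A Lower Bound for All Filters and Inputs

We pass from vector to scalar polynomials through a determinant. The following identity is of a standard type in tangential interpolation [16].

**Lemma 3.** *Let the functionals $\mathbf u\mapsto\mathbf v_b^*\mathbf u(t_b)$, $0\le b<n$, be linearly independent on complex banks, with dual basis $\mathbf u_0,\dots,\mathbf u_{n-1}$. For $\zeta\notin\{t_b\}$,*

$$\det\Big(\mathbf I+(z-\zeta)\sum_b\frac{\mathbf u_b(z)\mathbf v_b^*}{\zeta-t_b}\Big)=\prod_b\frac{z-t_b}{\zeta-t_b}. \tag{11}$$

*Proof:* Let $\mathbf N(z)=\operatorname{diag}(z^{L_1},\dots,z^{L_M})$ and $\mathbf P(z)=\mathbf N(z)-\sum_b\mathbf u_b(z)\mathbf v_b^*\mathbf N(t_b)$. Then $\det\mathbf P$ is monic of degree $n$, and $\mathbf v_b^*\mathbf P(t_b)=\mathbf 0$. The vectors $\mathbf v_b$ attached to any one point are independent, so $\det\mathbf P(z)=\prod_b(z-t_b)$.

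The columns of $(\mathbf P(z)-\mathbf P(\zeta))/(z-\zeta)$ are banks. Expanding them in the dual basis gives

$$\frac{\mathbf P(z)-\mathbf P(\zeta)}{z-\zeta}=\sum_b\frac{\mathbf u_b(z)\mathbf v_b^*\mathbf P(\zeta)}{\zeta-t_b}.$$

Hence the matrix in (11) equals $\mathbf P(z)\mathbf P(\zeta)^{-1}$. ∎

The determinant in (11) has size $M$, whereas each frequency supplies only $M-1$ constraints. The exponent $\theta$ is the ratio of these two numbers.

**Proposition 2.** *Suppose that $\mathbf p$ has no zero on $\Lambda$ and that $\rho$ vanishes only on multiples of $\mathbf p$. Let $t_0\in\mathbb D$ satisfy $\mathbf p(t_0)\ne\mathbf 0$. Let $\mathcal U$ be the set of complex banks with $\rho(\mathbf u)\le1$ and $\mathbf u(t_0)\perp\mathbf p(t_0)$. Then, for $z\in\mathbb D$,*

$$R_D(z)^\theta\lesssim1+\frac{|\mathbf p|_z}{\|\mathbf p(t_0)\|}+\max_{\mathbf u\in\mathcal U}|\mathbf u|_z. \tag{12}$$

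*Proof:* Denote the right side by $\tau$. Choose an orthonormal basis of each $\mathbf p(\lambda_i)^\perp$. This gives $K(M-1)$ functionals $\mathbf u\mapsto\mathbf v^*\mathbf u(\lambda_i)$. By assumption, they span the dual of the hyperplane $\{\mathbf u:\mathbf u(t_0)\perp\mathbf p(t_0)\}$.

Select $n-1$ of them, written $\mathbf v_b^*\mathbf u(t_b)$ for $1\le b<n$, whose determinant on this hyperplane has maximum modulus. Let $\mathbf u_1,\dots,\mathbf u_{n-1}$ be the dual basis of the hyperplane. By Cramer's rule, all $K(M-1)$ functionals have modulus at most one on each $\mathbf u_b$. Hence $\mathbf u_b/\sqrt M\in\mathcal U$. With $\mathbf u_0=\mathbf p/\|\mathbf p(t_0)\|$ and $\mathbf v_0=\mathbf u_0(t_0)$, the hypotheses of Lemma 3 hold. The multiset $Z=\{t_1,\dots,t_{n-1}\}$ has multiplicities at most $M-1$.

Fix $\lambda\in\Lambda$, and choose $\zeta$ with $|\zeta-\lambda|=r$ and $|\zeta-t_0|\ge r$. Then $|\zeta-t_b|\ge r$ for all $b$. At every point within distance $r$ of $z$, the matrix in (11) has norm at most

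$$\tau'=1+3n\sqrt M\,\tau/r\lesssim\tau.$$

Let $f(z)=\prod_{b=0}^{n-1}(z-t_b)$. Using (9), then (11), and then (8) for each of $M-1$ sets that make up $Z$, we obtain

$$r\,W_Z(z)\le|f|_z\le\tau'^M|f(\zeta)|\le3\cdot6^{M-1}\,\tau'^M\,W_Z(\lambda).$$

Since $K\ge D$, we can add at most $M-2$ elements to $Z$ to get a multiset $Z'$ of size $(M-1)D$, still with multiplicities at most $M-1$. Each added element costs a factor of at most $2/r$. Thus

$$W_{Z'}(z)\le(18/r)^{M-1}\,\tau'^M\,W_{Z'}(\lambda)\quad\text{for all }\lambda\in\Lambda.$$

Lemma 2 with $T=M-1$ provides a set $C$ of size $D$ with $W_C\asymp W_{Z'}^{1/(M-1)}$. Therefore $G_C(z)\lesssim\tau^{M/(M-1)}$, and Lemma 1(i) gives (12). ∎

**Theorem 1.** *For arbitrary orders, every nonzero bank $\mathbf p$ and unit input $\mathbf x$ satisfy*

$$\kappa_{\rm c}(\mathbf p,\mathbf x)\gtrsim\sigma_D^{-\theta}.$$

*If $\mathbf p$ has no zero on $\Lambda$, the same bound holds for $\kappa_{\rm c}^0(\mathbf p,\mathbf x)$.*

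*Proof:* By Section II-C it suffices to prove the second claim, and we may assume $\kappa^0_{\rm c}<\infty$. Then Proposition 2 applies. Every bank satisfies $\|\mathbf u(t)\|\le\sqrt K\|\mathbf u\|_{\rm c}$ on $\mathbb D$. Taking $\mathbf u$ orthogonal to $\mathbf p$ in (5) therefore shows that $\kappa_{\rm c}^0\ge K^{-1/2}$.

Normalize $\|\mathbf p\|_{\rm c}=1$. By Parseval's identity, some $t_0$ on the unit circle has $\|\mathbf p(t_0)\|\ge1$. By (5), each $\mathbf u\in\mathcal U$ equals $\gamma\mathbf p+\mathbf u'$ with $\|\mathbf u'\|_{\rm c}\le\kappa^0_{\rm c}$. Orthogonality at $t_0$ gives $|\gamma|\,\|\mathbf p(t_0)\|\le\|\mathbf u'(t_0)\|$. Hence $\|\mathbf u\|_{\rm c}\le(1+\sqrt K)\kappa^0_{\rm c}$.

Since $r\le1/K$, every bank satisfies $|\mathbf u|_z\le e\sqrt K\|\mathbf u\|_{\rm c}$ for $z\in\mathbb D$. So (12) gives $R_D^\theta\lesssim\kappa_{\rm c}^0$ on $\mathbb D$, and Lemma 1(ii) completes the proof. ∎

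Theorem 1 also bounds the spectral gap on which the least-squares method of [3] depends. By Lagrange's identity, its noiseless cross-relation matrix maps $\mathbf u$ to a vector of squared norm $\sum_i\|\mathbf x_i\|^2\|\mathbf p(\lambda_i)\|^2\|\mathbf\Pi_i\mathbf u(\lambda_i)\|^2$. For $\|\mathbf p\|_{\rm c}=1$, its least singular value on $\mathbf p^\perp$ is thus at most $\sqrt K/\kappa_{\rm c}^0\lesssim\sigma_D^\theta$.

### C. Filters That Attain the Bound

**Theorem 2.** *For equal orders, there are a set $A\subseteq\Lambda$ of size $D$ and a bank $\mathbf p$ over $\mathbb F$ with the following property. Every unit input with $w=\min_{\lambda_i\in A}\|\mathbf x_i\|>0$ satisfies*

$$\kappa_{\rm c}(\mathbf p,\mathbf x)\lesssim\sigma_D^{-\theta}/w,\qquad\kappa_{\rm f}(\mathbf p,\mathbf x)\lesssim\Phi_{D-1}^{\theta}/w.$$

*Consequently,*

$$\kappa_{\rm c}^\star\asymp\sigma_D^{-(1-1/M)}.$$

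*Proof:* *Construction.* Let $A$ be a Fekete set of size $D$, let $a_0$ minimize $W_A$ on $A$, and put $g=G_A^\theta$. By Lemma 1(i), $g\asymp R_D^\theta$ on $\mathbb D$.

Take $M-1$ copies of $A\setminus\{a_0\}$ and delete $(M-1)D-(ML-1)\le M-2$ elements. The resulting multiset $Z$ has $M(L-1)$ elements. It differs from $M-1$ copies of $A$ in fewer than $2M$ elements. Lemma 2 with $T=M$ therefore splits it into sets $C_1,\dots,C_M$ of size $L-1$ with $W_{C_m}\asymp W_A^\theta$ on $\mathbb D$. Define the notch filters

$$p_m(z)=\prod_{a\in C_m}\frac{z-a}{a_0-a}. \tag{13}$$

They are real when $\Lambda$ is real, and $\mathbf p(a_0)=\mathbf 1$.

We have $|p_m(z)|\le W_{C_m}(z)/W_{C_m}(a_0)$. For each $z$, equality holds for some $m$. Indeed, at most one frequency lies within distance $r$ of $z$, and some $C_m$ omits it. Also, $C_m\cup\{a_0\}$ is a subset of $A$. Hence, on $\mathbb D$,

$$\|\mathbf p(z)\|\asymp g(z),\qquad G_{C_m\cup\{a_0\}}(z)\lesssim g(z). \tag{14}$$

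By Lemma 1(i), the second estimate also gives

$$R_L\lesssim R_D^\theta\quad\text{on }\mathbb D. \tag{15}$$

*Linear estimate.* Let $\mathbf u$ be a bank with $\mathbf 1^\top\mathbf u(a_0)=0$, and put $\rho_A(\mathbf u)=\max_{\lambda_i\in A}\|\mathbf\Pi_i\mathbf u(\lambda_i)\|$. On $C_m$, the $m$th coordinate vector is orthogonal to $\mathbf p$, so $|u_m|\le\rho_A(\mathbf u)$. The same bound holds at $a_0$, where $\mathbf u(a_0)\perp\mathbf p(a_0)$. By (10) and (14), there is a constant $B$ with $1\le B\lesssim1$ such that

$$\|\mathbf u(z)\|\le B\,\|\mathbf p(z)\|\,\rho_A(\mathbf u)\quad\text{for }z\in\mathbb D. \tag{16}$$

*Global estimate.* Let $\epsilon=\|\mathbf Y(\hat{\mathbf p},\hat{\mathbf x})-\mathbf Y(\mathbf p,\mathbf x)\|_F$ and $\delta=B\epsilon/w$. We claim that some multiple of $\hat{\mathbf p}$ is within $2\delta\|\mathbf p(z)\|$ of $\mathbf p(z)$ throughout $\mathbb D$. If $\delta\ge1/2$, the zero multiple works. Assume that $\delta<1/2$. Then $\epsilon<w\le\|\mathbf Y(\mathbf p,\mathbf x)\|_F$, so $\hat{\mathbf p}\ne\mathbf 0$.

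For $\lambda_i\in A$, multiply the difference of the outputs on the left by $\mathbf x_i^*/\|\mathbf x_i\|^2$. This shows that $\mathbf p(\lambda_i)$ is within $\epsilon/w$ of the span of $\hat{\mathbf p}(\lambda_i)$. Since the angle between two vectors is symmetric,

$$\|\mathbf\Pi_i\hat{\mathbf p}(\lambda_i)\|\le\frac\epsilon w\,\frac{\|\hat{\mathbf p}(\lambda_i)\|}{\|\mathbf p(\lambda_i)\|}.$$

Write $\hat{\mathbf p}=\gamma\mathbf p+\mathbf u$ with $\mathbf 1^\top\mathbf u(a_0)=0$, and let $t=\max_{z\in\mathbb D}\|\mathbf u(z)\|/\|\mathbf p(z)\|$. Then (16) gives $t\le\delta(|\gamma|+t)$, so $t\le2\delta|\gamma|$. As $\hat{\mathbf p}\ne\mathbf 0$, we have $\gamma\ne0$, and $\hat{\mathbf p}/\gamma$ proves the claim.

Square the claim, and either integrate over the unit circle or sum over $\Lambda$. This yields $\kappa_\bullet\le2B\|\mathbf p\|_\bullet/w$. By (14) and Lemma 1, $\|\mathbf p\|_{\rm c}\lesssim\sigma_D^{-\theta}$ and $\|\mathbf p\|_{\rm f}\lesssim\Phi_{D-1}^\theta$. The last assertion follows from Theorem 1 and the choice $w=D^{-1/2}$. ∎

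For equal orders, Theorem 1 can thus be improved only by polynomial factors. An input that contains just $D$ well-chosen frequencies is already optimal up to such factors.

### D. A Single Network Process

Section IV of [3] samples one process at orders $L_1<\dots<L_M\le K$. There $p_m=\sum_{j\le m}z^{L_{j-1}}d_j$, with $L_0=0$ and $\deg d_j<L_j-L_{j-1}$. The unknown is $\mathbf d=[d_1,\dots,d_M]^\top$, and we define its noise amplification as in (4).

**Corollary 1.** *For every nonzero process and unit input, the noise amplification of the coefficients of $\mathbf d$ is $\gtrsim\sigma_{D'}^{-\theta}$, where $D'=\lceil(L_M-1)/(M-1)\rceil$.*

*Proof:* The outputs $\sum_{j\le m}\mathbf S^{L_{j-1}}d_j(\mathbf S)\mathbf x$ are the image of $\mathbf Y(\mathbf d,\mathbf x)$ under a fixed linear map of norm at most $M$. Apply Theorem 1 to $\mathbf d$. ∎

## IV. Recovery of the Frequency Responses

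### A. A Fixed Graph

Part of $\kappa_{\rm c}$ is caused by the monomial basis and is present even with a known input. The responses, in contrast, are always stable when a flat input is known. Exponential growth of $\kappa_{\rm f}^\star$ is therefore caused by blindness alone.

**Theorem 3.** *For equal orders, every nonzero bank and unit input satisfy*

$$\kappa_{\rm f}\gtrsim\max\big\{\Phi_L,\ \Phi_{D-1}^{\theta}/\Phi_L,\ \sigma_L/\sigma_D^{\theta}\big\}.$$

*Consequently, $\Phi_{D-1}^{\theta/2}\lesssim\kappa^\star_{\rm f}\lesssim\Phi_{D-1}^{\theta}$.*

*Proof:* Assume $\kappa_{\rm f}<\infty$. Taking $\mathbf u$ orthogonal to $\mathbf p$ in (5) gives $\kappa_{\rm f}\ge\kappa^0_{\rm f}\ge1$.

Let $q\in\mathbb F[z]$ have degree less than $L$ and satisfy $q(\lambda_i)=1$. Put $s^2=\sum_{j\ne i}|q(\lambda_j)|^2$, which is positive because $L<K$. For $0<t<1$, let

$$\hat{\mathbf p}_t(z)=\mathbf p(z)-(1-t)\,q(z)\,\mathbf p(\lambda_i),$$

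and replace $\mathbf x_i$ by $\mathbf x_i/t$. The outputs change by at most $s\|\mathbf p(\lambda_i)\|$.

The limit $\hat{\mathbf p}_0$ is nonzero. Otherwise, the two independent banks $\mathbf p(\lambda_i)$ and $(z-2)\mathbf p(\lambda_i)$ would both reproduce the outputs with suitable inputs, and $\kappa_{\rm f}$ would be infinite. Since $\hat{\mathbf p}_0(\lambda_i)=\mathbf 0$, the left side of (4) has a limit of at least $\|\mathbf p(\lambda_i)\|$ as $t\downarrow0$. Thus

$$\kappa_{\rm f}\ge1/s. \tag{17}$$

Optimizing over $i$ and $q$ gives $\Phi_L^2\le1+\kappa_{\rm f}^2\le2\kappa_{\rm f}^2$.

Next, apply Proposition 2 with $t_0$ a point of $\Lambda$ at which $\|\mathbf p(\cdot)\|$ is largest. Each $\mathbf u\in\mathcal U$ equals $\gamma\mathbf p+\mathbf u'$ with $\|\mathbf u'\|_{\rm f}\le\kappa_{\rm f}$. Orthogonality at $t_0$ gives $|\gamma|\,\|\mathbf p(t_0)\|\le\kappa_{\rm f}$, so $\|\mathbf u(\lambda)\|\le2\kappa_{\rm f}$ on $\Lambda$.

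Applying (7) to the component along each unit vector gives $|\mathbf u|_z\le2\kappa_{\rm f}R_L(z)$ and $|\mathbf p|_z\le\|\mathbf p(t_0)\|R_L(z)$. Hence (12) becomes

$$R_D^\theta\lesssim\kappa_{\rm f}\,R_L\quad\text{on }\mathbb D.$$

By Lemma 1, maximizing over $\mathbb D$ gives $\sigma_D^{-\theta}\lesssim\kappa_{\rm f}/\sigma_L$. Maximizing over $\Lambda$ gives $\Phi_{D-1}^\theta\lesssim\kappa_{\rm f}\Phi_{L-1}\le\kappa_{\rm f}\Phi_L$. The last assertion follows from the geometric mean of the first two bounds and from Theorem 2. ∎

In words, some bank has polynomially stable responses exactly when no filter of order $D-1$ can isolate a frequency with superpolynomial selectivity.

### B. A Sharp Threshold for Large Graphs

For equal orders, the cost of blindness is measured by $\sigma_L\kappa_{\rm c}^\star$ for the coefficients and by $\kappa_{\rm f}^\star$ for the responses. By (15) and Theorems 2 and 3,

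$$1\lesssim\sigma_L/\sigma_D^\theta\asymp\sigma_L\kappa^\star_{\rm c}\lesssim\kappa^\star_{\rm f}. \tag{18}$$

Let $E$ be a finite union of nondegenerate closed subintervals of $[-1,1]$, or of nondegenerate closed arcs that do not cover the unit circle. Its equilibrium measure $\omega_E$ is the unique probability measure on $E$ whose logarithmic potential is constant on $E$ [17, Chs. 3–4]. For $E=[-1,1]$, its density is $1/(\pi\sqrt{1-t^2})$.

Consider a sequence of spectra with $K\to\infty$ that satisfies two assumptions.

- **(A1)** $\Lambda\subset E$, and $K^{-1}\sum_i\delta_{\lambda_i}$ converges weakly to a measure $\mu$ with support $E$.
- **(A2)** For fixed $c_0,\xi>0$, we have $\eta\ge K^{-c_0}$, and every disc of radius $t$ contains at most $c_0(1+Kt^\xi)$ frequencies.

Define $\alpha_0=\max\{a\ge0:a\,\omega_E\le\mu\}\in[0,1]$.

**Theorem 4.** *Assume (A1), (A2) and equal orders. Let $M$ be fixed and $L/K\to\alpha>0$.*

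*i) If $\alpha\le(1-1/M)\alpha_0$, then $\sigma_L\kappa_{\rm c}^\star$ and $\kappa_{\rm f}^\star$ are both $e^{o(K)}$.*

*ii) If $\alpha>(1-1/M)\alpha_0$, then both are at least $e^{cK}$ for some $c>0$ and all large $K$.*

*Proof:* See Appendix C. ∎

The necessary condition of [3] reads $\alpha\le1-1/M$ in this limit. Condition (i) says that $M\alpha\,\omega_E(I)\le(M-1)\mu(I)$ for every band $I$. It is the same comparison of unknowns with equations, with a share $\omega_E(I)$ of the unknowns assigned to the band.

## V. Illustrative Examples

In the first four examples, $\mathbf S$ is a rescaled adjacency matrix.

*Paths.* Here $\lambda_j=\cos(j\pi/(K+1))$. These are the zeros of a Chebyshev polynomial of the second kind, so $W_\Lambda(\lambda_j)$ is proportional to $1/(1-\lambda_j^2)$. Hence $R_D\le R_K\le6K(K+1)^2$ on $\Lambda$. It follows that $\kappa_{\rm f}^\star\le(MK)^{O(1)}$ whenever $K\ge D$. Stable responses are possible all the way down to the count of [3].

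*Ladders.* Join two paths of $K/2$ nodes by rungs of weight $b\in(0,2)$. Before division by $2+b$, the eigenvalues are $2\cos(j\pi/(K/2+1))\pm b$. The weights for which two of them are within $K^{-4}$ have measure $O(K^{-2})$. By the Borel–Cantelli lemma, (A2) holds eventually for almost every $b$, with $\xi=1/2$.

In the unscaled variable, the family shifted by $+b$ contributes $\frac12\sqrt{(2+b+t)/(2-b+t)}$ to $d\mu/d\omega_E$ on $(b-2,b+2)$. The other family contributes the mirror image. The infimum is reached at the ends of the spectrum, which gives

$$\alpha_0=\sqrt{(2+b)/8}.$$

For $M=2$ and $b$ near one, coprime filters are identifiable up to $L\approx0.5K$ [3]. Yet the cost of blindness is exponential for every pair of filters beyond $L\approx0.306K$.

*Hypercubes.* The cube of dimension $K-1$ has $K$ equispaced frequencies in $[-1,1]$. The limiting density is bounded and that of $\omega_E$ is not, so $\alpha_0=0$.

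Now take $K=D$, so that $|\theta K-L|\le1$. For equispaced nodes, Gautschi's estimate [9] gives $1/\sigma_K\asymp(\sqrt2e^{\pi/4})^K$. Also, $\max_\Lambda G_\Lambda=\binom{K-1}{\lfloor K/2\rfloor}\asymp2^K$. For every $M$, we obtain

$$\kappa_{\rm c}^\star\asymp(\sqrt2\,e^{\pi/4})^L,\qquad 2^{L/2}\lesssim\kappa_{\rm f}^\star\lesssim2^L.$$

*Bandlimited time signals.* On the directed cycle, let $\Lambda$ consist of the roots of unity in a fixed proper arc. The equilibrium density of an arc is unbounded at its ends, so again $\alpha_0=0$. In classical circular multichannel deconvolution with $M$ fixed and $L$ proportional to $K$, even the responses *inside the excited band* are exponentially unstable for all channels.

*Graphs with a spectral gap.* Suppose that $\lambda_1=1$ and that the other frequencies lie in $[-\lambda,\lambda]$, with $0<\lambda<1$. Apply (17) to a rescaled Chebyshev polynomial $T_{L-1}$ of the first kind. Every bank of equal orders then has $\kappa_{\rm f}\ge T_{L-1}(1/\lambda)/\sqrt K$, regardless of $\eta$.

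## VI. Conclusions

For equal orders, the best noise amplification of blindly identified coefficients is $\sigma_D^{-(1-1/M)}$, up to factors polynomial in $M$, $K$ and $1/\eta$. For regularly distributed spectra, blindness avoids an exponential cost exactly when the count of [3] holds in every band. Three questions remain open: i) the exact exponent of $\kappa_{\rm f}^\star$ within the range of Theorem 3; ii) matching upper bounds for unequal orders and for a single process; and iii) the dependence on $\eta$ for tightly clustered spectra.

## Appendix A: Proof of Lemma 1

*i)* The upper bound on $R_k$ follows from (8) and (10). Let $a_0$ minimize $W_A$ on $A$, and let $\ell(z)=\prod_{a\in A\setminus\{a_0\}}(z-a)/(a_0-a)$. Replacing $a_0$ by $\lambda\in\Lambda\setminus A$ multiplies $\Delta(A)$ by $|\ell(\lambda)|$. Hence $|\ell|\le1$ on $\Lambda$. By (9), $R_k(z)\ge|\ell|_z\ge\frac r2G_A(z)$ on $\mathbb D$. For $\lambda\in\Lambda\setminus A$, we have $1\ge|\ell(\lambda)|=rG_A(\lambda)/|\lambda-a_0|\ge\frac r2G_A(\lambda)$.

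*ii)* For $\deg q<k$ we have $\|q\|_{\rm c}\le\max_{z\in\mathbb D}|q|_z\le e\sqrt k\|q\|_{\rm c}$ and $\|q\|_{\rm f}\asymp\max_\Lambda|q|$. The claim follows from $1/\sigma_k=\max_q\|q\|_{\rm c}/\|q\|_{\rm f}$.

*iii)* For $\lambda\in A\setminus\{a_0\}$, the polynomial $q=\ell/(z-\lambda)$ has degree $k-2$. It is bounded by $1/\eta$ on $\Lambda\setminus\{\lambda\}$, and $|q(\lambda)|=G_A(\lambda)/|\lambda-a_0|$. So $G_A(\lambda)\lesssim\Phi_{k-1}$. At the remaining frequencies, $G_A\lesssim1\le\Phi_{k-1}$. By (i), $\max_\Lambda R_k\lesssim\Phi_{k-1}$.

Conversely, let $\lambda\in\Lambda$, and let $q$ have degree less than $k-1$ with $|q|\le1$ on $\Lambda\setminus\{\lambda\}$. Then $(z-\lambda)q$ is bounded by $2$ on $\Lambda$. Cauchy's estimate gives $r|q(\lambda)|\le2R_k(\lambda)$, so $\Phi_{k-1}\lesssim\max_\Lambda R_k$. ∎

## Appendix B: Proof of Lemma 2

A splitting into $T$ sets of size $k$ exists: list $Z$ with equal elements adjacent and deal the list cyclically. Choose a splitting that maximizes $\prod_m\Delta(C_m)$. Such products also occur in expansions of block Krylov determinants [12].

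Fix $m\ne m'$, and put $X=C_m\setminus C_{m'}$ and $Y=C_{m'}\setminus C_m$. Let $F=W_{C_m}/W_{C_{m'}}=W_X/W_Y$. We claim that $F\le(72/r)^2$. This is clear if $X$ is empty.

Otherwise, exchange $a\in X$ with $b\in Y$. The result is another splitting, and the objective is multiplied by

$$\frac{W_{C_m}(b)/|a-b|}{W_{C_m}(a)/r}\cdot\frac{W_{C_{m'}}(a)/|a-b|}{W_{C_{m'}}(b)/r}=\frac{F(b)}{F(a)}\,\frac{r^2}{|a-b|^2}.$$

Maximality gives $\max_YF\le(2/r)^2\min_XF$.

Since $|X|=|Y|$, the function $\log F$ is continuous on the Riemann sphere and vanishes at infinity. It is subharmonic outside the closed discs of radius $r$ around $Y$, including at infinity. Its maximum is therefore attained on those discs, and (8) gives $\max F\le36\max_YF$. The same argument applied to $1/F$ gives $\min_XF\le36\min F\le36$.

These three inequalities prove the claim. By symmetry, the bound also holds for $1/F$. Taking the geometric mean over $m'$ proves the lemma. ∎

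## Appendix C: Proof of Theorem 4

By (A2), all factors hidden in $\lesssim$ are $e^{o(K)}$. For a measure $\nu$, write $V^\nu(z)=\int\log|z-t|\,d\nu(t)$.

*Convergence of potentials.* Let $Z\subseteq\Lambda$ be sets with $K^{-1}\sum_{a\in Z}\delta_a\to\nu$. Then $V^\nu$ is continuous, and

$$K^{-1}\log W_Z\to V^\nu\quad\text{uniformly on }\mathbb D. \tag{19}$$

To see this, replace both kernels by $\log\max\{|z-t|,s\}$ for a fixed $s\in(0,1)$. The modified potentials converge uniformly, because this kernel is Lipschitz. By (A2), the replacement changes the left side by at most

$$\frac1K\int_r^sc_0(1+Kt^\xi)\frac{dt}t\le o(1)+\frac{c_0s^\xi}\xi.$$

Every open disc of radius $t$ has $\nu$-measure at most $c_0t^\xi$. So the right side changes by at most $c_0s^\xi/\xi$, uniformly on $\mathbb C$. Now let $s\downarrow0$.

Put $\beta=\alpha/\theta=\lim D/K$.

*Part i).* Here $\beta\omega_E\le\mu$. Partition $E$ into short intervals or arcs $I$. As $\mu$ has no atoms, each contains $K\mu(I)+o(K)$ frequencies, and we can select $K\beta\omega_E(I)+o(K)$ of them. Refine the partition slowly and adjust $o(K)$ points. This gives sets $Z$ of size $D$ whose measures converge to $\beta\omega_E$.

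The potential of this limit is constant on $E$, so (19) gives $\max_\Lambda G_Z=e^{o(K)}$. By Lemma 1, $\Phi_{D-1}=e^{o(K)}$. Theorem 3 and (18) finish this part.

*Part ii).* By (18), it suffices to bound $\sigma_L/\sigma_D^\theta$ from below. Suppose that this ratio is $e^{o(K)}$ along a subsequence. We show that $\alpha\le\theta\alpha_0$.

Take Fekete sets $A_L$ and $A_D$ of sizes $L$ and $D$. Along a further subsequence, their measures converge to $\nu_\alpha,\nu_\beta\le\mu$, of masses $\alpha$ and $\beta$. By (19), we may also assume that $K^{-1}\log G_{A_L}\to f_\alpha$ and $K^{-1}\log G_{A_D}\to f_\beta$ uniformly on $\mathbb D$. Here $f_\alpha$ and $f_\beta$ differ from $V^{\nu_\alpha}$ and $V^{\nu_\beta}$ by constants. By Lemma 1(i), they are also the uniform limits of $K^{-1}\log R_L$ and $K^{-1}\log R_D$ on $\mathbb D$.

The function $f_\alpha$ is nonnegative on $E$ and harmonic on $\mathbb C\setminus E$, and it tends to $+\infty$ at infinity. Hence it is positive off $E$. The open set $U=\{f_\alpha>0\}$ thus contains the connected dense set $\mathbb C\setminus E$, so $U$ is connected and dense. Since $G_{A_L}\le2/r$ on $\Lambda\setminus A_L$, all frequencies in a compact subset of $U$ eventually belong to $A_L$. Therefore

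$$\nu_\alpha=\mu\quad\text{on }U. \tag{20}$$

Let $H=\theta f_\beta-f_\alpha$. By (15), $H\ge0$ on $E$. It is harmonic off $E$, and it is bounded at infinity because $\theta\beta=\alpha$. So $H\ge0$ on $\mathbb C$. Its distributional Laplacian is $2\pi(\theta\nu_\beta-\nu_\alpha)$, which is nonpositive on $U$ by (20). Hence $H$ is superharmonic on $U$.

Let $z_0$ maximize $f_\alpha$ on $\mathbb D$. Then $z_0\in U$, and Lemma 1(ii) gives

$$H(z_0)\le\theta\max_{\mathbb D}f_\beta-\max_{\mathbb D}f_\alpha=\lim K^{-1}\log(\sigma_L/\sigma_D^\theta)=0.$$

By the minimum principle, $H$ vanishes on $U$, and by continuity it vanishes everywhere. It follows that $\nu_\alpha=\theta\nu_\beta\le\theta\mu$.

Since $\theta<1$, (20) now forces $\mu(U)=0$. The support of $\mu$ is $E$, so $U$ misses $E$, and $f_\alpha=0$ on $E$. Thus $\nu_\alpha$ has constant potential on $E$, which means that $\nu_\alpha=\alpha\omega_E$. We conclude that $\alpha\omega_E\le\theta\mu$, that is, $\alpha\le\theta\alpha_0$. ∎
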